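# Gaussian State Amplification with Rate-Limited State Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender communicates a message over a Gaussian channel with additive Gaussian state and helps the receiver estimate the state. It knows the state only through a noncausal description of finite rate, produced by a helper who does not know the message. For message rates bounded away from the dirty paper capacity, we determine the minimum distortion exactly at all description rates above a finite threshold. It equals the distortion of a sender whose observation, in Gaussian noise, carries the same amount of information. We also determine the minimum in a range of low description rates, where it can be strictly smaller. When there is no message, explicit conditions are given for both regimes.

## I. Introduction

Suppose that the receiver of a Gaussian channel with additive Gaussian state must decode a message and also estimate the state. Sutivong *et al.* [1] found the optimal tradeoff when the sender knows the state in advance. It is attained by combining analog forwarding with dirty paper coding [2]. For a sender who sees the state in Gaussian noise, Tian [3] solved the case without a message, Bandemer, Tian and Shamai [4], [5] gave inner and outer bounds, and Xu *et al.* [6] determined the region.

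One motivation in [4] is a relay that holds a lossy description of the signal it is to amplify. Gaussian observation noise is only a model of such a description. An actual description is designed together with the channel code. It may be binned, or layered so that the receiver can decode part of it, and its error is a function of the state rather than independent noise.

In this work, we allow an arbitrary description of rate $R_h$. Rate-limited state information goes back to Heegard and El Gamal [7]. Capacities are known when the receiver knows the state [8], and when the helper sees all of the channel noise [9]. Neither holds here. Random quantizers are known to act like Gaussian noise [10]. The question is whether a designed quantizer can do better.

Our main result, Theorem 3, is that it cannot, provided the message rate stays away from the dirty paper capacity and $R_h$ exceeds a finite threshold. The inner bound of [4] is then the exact solution of the rate-limited problem. Theorem 4 gives an explicit sufficient condition when there is no message. Some threshold is necessary: Theorem 5 finds the optimum in a range of low description rates, where binning wins. Intermediate description rates, and message rates close to the maximum, remain open.

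The usual converse cannot give the main result. If the description is a function of the state, then $h(Y^n|S^n,M)$ is the entropy of the channel noise alone, however coarse the quantizer. We instead bound the estimation error through two auxiliary outputs, in the spirit of Ozarow [11]. One of them extends the noise partition of [3]. The central step, Lemma 2, shows that the error of any high-rate description acts as Gaussian noise, up to a small multiple of its excess over the distortion–rate bound. That excess costs more in coherent combining than it can gain. Our use of transportation distances follows an idea of Polyanskiy and Wu [12].

Section II defines the problem. Sections III and IV give the inner and outer bounds, and Section V gives examples.

## II. Problem definition

The channel is
$$Y_i=X_i+S_i+Z_i,$$
where $S_i\sim\mathrm N(0,Q)$ and $Z_i\sim \mathrm N(0,N)$ are independent i.i.d. sequences. Logarithms are natural, and $P,Q,N,R_h>0$.

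A helper maps $S^n$, possibly at random, to an index $J\in\{1:e^{nR_h}\}$. The message $M$ is uniform on $\{1:e^{nR}\}$, and $M$, $(S^n,J)$ and $Z^n$ are independent. The sender maps $(M,J)$ to $X^n$, with $\frac1n\sum_i\mathsf E X_i^2\le P$. The receiver maps $Y^n$ to $(\hat M,\hat S^n)$.

A pair $(R,D)$ is achievable if some sequence of codes has $\mathsf P\{\hat M\ne M\}\to0$ and $\limsup\frac1n\sum_i\mathsf E(S_i-\hat S_i)^2\le D$. Let $D(R,R_h)$ be the least $D$ such that $(R,D)$ is in the closure of the achievable pairs. Since the system can idle for a small fraction of the time, inner bounds may exceed $P$ and $R_h$ by arbitrarily small amounts. Put
$$\nu=Qe^{-2R_h},\qquad Q'=Q-\nu,\qquad N_1=N+\nu,\qquad d=\nu N/N_1 .$$

From now on we omit the superscript $n$ and divide entropies and mutual informations by $n$. We write $\|A\|^2=\frac1n\mathsf E|A|^2$, with inner product $\langle\cdot,\cdot\rangle$, and $\mathrm{mmse}(A|B)=\|A-\mathsf E[A|B]\|^2$.

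Let $\mathcal D(A|B;v)$ and $\mathcal W^2(A|B;v)$ be the relative entropy and the squared quadratic Wasserstein distance from the law of $A$ given $B$ to $\mathrm N(0,vI)$. Both are averaged over $B$ and divided by $n$. Then
$$\mathcal D(A|B;v)=\tfrac12\log(2\pi ev)+\frac{\|A\|^2-v}{2v}-h(A|B),\qquad \mathcal W^2\le 2v\,\mathcal D, \tag{1}$$
where the second relation is Talagrand's inequality [13].

The rate constraint enters our converses only through $h(S|J)\ge\frac12\log(2\pi e\nu)$. Let $V$ be a function of $J$, and write
$$W=S-V,\qquad \|W\|^2=\nu+\Delta. \tag{2}$$
Then $\Delta\ge0$. For independent Gaussian noise $Z_1$ of variance $w$, we have $h(W|J,W+Z_1)=h(W|J)+h(Z_1)-h(W+Z_1|J)$. Hence
$$\mathrm{mmse}(W|J,W+Z_1)\ge\frac{e^{2h(W|J,W+Z_1)}}{2\pi e}\ge\frac{\nu w}{w+\nu+\Delta}. \tag{3}$$

## III. Inner bounds

Let $b_1=N_1(e^{2R}-1)$. For $b\in[b_1,P]$, let
$$g=\sqrt{(P-b)/Q'},\qquad G=1+g,\qquad \Sigma=P+Q+N+2gQ',$$
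$$\psi(b)=\sqrt{\frac{Q'(b_1+N_1)}{\Sigma}}\Bigl(1-\frac{\nu G}{b+N_1}\Bigr)-\frac{\nu}{b+N_1}\sqrt{\frac{b(b-b_1)}{N_1}},$$
and define
$$D_{\rm G}(R,R_h)=d+\min_{b_1\le b\le P}\psi(b)^2. \tag{4}$$

**Theorem 1.** If $b_1\le P$, then $D(R,R_h)\le D_{\rm G}(R,R_h)$.

*Proof.* Assume $R>0$. The case $R=0$ follows by continuity.

*The test system.* Let $V,W,\tilde X,Z$ be independent Gaussian scalars with variances $Q',\nu,b,N$. Set
$$S=V+W,\quad X=gV+\tilde X,\quad Y=X+S+Z,\quad U=\tilde X+\alpha GV,$$
where
$$\alpha=\frac b{b+N_1}-x,\qquad x=\frac1{G(b+N_1)}\sqrt{\frac{N_1\Sigma\, b(b-b_1)}{Q'(b_1+N_1)}} . \tag{5}$$
Then $\operatorname{Var}Y=\Sigma$. The variables $U$ and $Y-U$ observe $V$ in independent noises, so $k=\operatorname{Var}(V|U,Y)$ satisfies
$$\frac1k=\frac1{Q'}+\frac{\alpha^2G^2}b+\frac{(1-\alpha)^2G^2}{N_1}=\frac{\Sigma}{Q'(b_1+N_1)}.$$
It follows that
$$I(U;Y)-I(U;V)=I(U,V;Y)-I(V;U,Y)=R, \tag{6}$$
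$$\operatorname{Var}(S|U,Y)=d+k\bigl(1-\nu(1-\alpha)G/N_1\bigr)^2=d+\psi(b)^2 .$$

By [4, Thm. 1], a sender who knows the i.i.d. sequence $V$ can approach this rate and distortion. That theorem is stated for $\alpha\ge0$, which suffices for Theorems 3 and 4, and its proof does not use the sign. At vanishing cost, we may take every transmitted sequence to meet the power constraint and every estimate to have length at most $2\sqrt{nQ}$.

*The description.* Draw a codebook from $\mathrm N(0,Q')$ at a rate slightly above $I(S;V)=R_h$. If $J$ is uniform and $S=V(J)+W$, then $(V(J),S)$ has the required i.i.d. law on average over codebooks. By soft covering [14], the law of this $S$ given the codebook is within expected total variation $o(1)$ of the true state law.

A helper who samples $J$ from the corresponding posterior therefore reproduces the joint law up to $o(1)$. The error probability changes by $o(1)$. So does the distortion, which has a bounded second moment. Fixing a good codebook completes the proof. ∎

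The second scheme lets the receiver decode the description.

**Theorem 2.** Let $q\in[0,Q']$, $A=Q-q+N$ and $p=P-(e^{2R}-1)A$. If $p\ge0$ and
$$Ae^{2(R+R_h)}\le P+Q+N+2\sqrt{pq}, \tag{7}$$
then $D(R,R_h)\le\nu N/A$.

*Proof.* Take independent Gaussians $V,W,\tilde X$ with variances $1$, $Q-q$, $P-p$. Put $S=\sqrt q\,V+W$ and $X=\sqrt p\,V+\tilde X$. Then
$$I(V;S)\le R_h\le I(V;Y),\qquad I(\tilde X;Y|V)=R .$$

We use block Markov coding as in [15]. Split a $V$-codebook of rate $R_h$ into subcodebooks of rate just above $I(V;S)$. Label them by an index of rate $R_2=R_h-I(V;S)$.

In each block, the helper uses a Wyner–Ziv index for the preceding state block as the label. It finds a codeword in that subcodebook that is jointly typical with the current state, and gives it to the sender. The sender superimposes a message codeword $\tilde X$.

The receiver decodes $V$ and then $\tilde X$, by the standard analysis of hybrid codes [16], and so learns $(V,S+Z)$. Wyner–Ziv decoding [17] one block later gives distortion
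$$\operatorname{Var}(S|V,S+Z)\,e^{-2R_2}=\nu N/A.\qquad∎$$

## IV. Outer bounds

### A. High description rates

**Theorem 3.** Let $0<\bar R<\frac12\log(1+P/N)$. There is a finite $R_0=R_0(P,Q,N,\bar R)$ such that
$$D(R,R_h)=D_{\rm G}(R,R_h)\qquad\text{for all }R\in[0,\bar R]\text{ and }R_h\ge R_0 .$$
The converse holds for any side information $J$ that carries at most $R_h$ nats per symbol about $S$.

In the proof, $c$ and $C$ denote positive constants that depend only on $(P,Q,N,\bar R)$. We write $a\asymp a'$ for $ca'\le a\le Ca'$, and we take $\nu$ sufficiently small in terms of the same parameters. The three lemmas below are proved in the Appendix.

**Lemma 1.** Let $0<R\le\bar R$, and let $b$ attain the minimum in (4). Then $b_1<b<P$, $\psi'(b)=0$, $g\asymp1$, and
$$\alpha=\frac b{b+N_1+\tau}\quad\text{for some }\tau\asymp\nu .$$

Thus $\alpha$ is Costa's coefficient for a slightly noisier channel.

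**Lemma 2.** Let $W$ be as in (2). Let $A$ be conditionally independent of $W$ given $J$, with $\mathsf E[A|J]=0$ and $\|A\|<\infty$. Let $Z_\sigma,Z'$ be independent Gaussian noises with variances $\sigma^2\ge16\nu$ and $\sigma^2+\nu$. For $a\ge0$, put $v=a+\sigma^2+\nu$. Then
$$I(A;A+W+Z_\sigma|J)\le\frac12\log\frac v{\sigma^2+\nu}+\frac{\|A\|^2-a}{2v}-\frac{\mathcal W^2(A+Z'|J;v)}{4v}+\frac{4\sqrt\nu}{\sigma^3}\Delta .$$

The coefficient of $\Delta$ vanishes with $\nu$. The maximum entropy bound and the entropy power inequality (EPI) alone would give the coefficient $1/(2v)$, which is too large for our purpose.

*Proof of Theorem 3.* Achievability is Theorem 1. For the converse, first let $R>0$, and fix $b,g,\alpha,\tau$ as in Lemma 1.

*Auxiliary outputs.* Put
$$\varepsilon=\nu^{1/5},\quad v=b+N_1+\tau,\quad t=\frac{\varepsilon(1+\varepsilon g)v}G,\quad w=t-\varepsilon^2b-\nu,$$
$$\mu=\frac{\nu-\varepsilon(\nu+\tau)}N,\qquad \rho=\frac{N(1-\alpha)G}{N_1-\nu(1-\alpha)G}.$$
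Then $w\asymp\varepsilon$, $\mu\asymp\nu$ and $\rho\asymp1$. Let $Z_\tau$ and $Z^\circ$ be new independent Gaussian noises with variances $\tau$ and $w-(\varepsilon-\mu)^2N>0$. Both for a code and for the test system, define
$$Z_a=(\varepsilon-\mu)Z+Z^\circ,\qquad Y_a=S+\varepsilon X+Z_a,\qquad T=Y+Z_\tau .$$

Write $K(\cdot)=\mathrm{mmse}(\cdot|M,Y)$ for a code, and $K_{\rm G}(\cdot)=\operatorname{Var}(\cdot|U,Y)$ for the test system. The distortion of a code is at least $K(S)$, while $K_{\rm G}(S)=D_{\rm G}$.

Since $Y_a-\varepsilon Y=(1-\varepsilon)S-\mu Z+Z^\circ$, expanding squares gives
$$\lambda_1K(S)=K(Y_a)-\operatorname{Var}Z^\circ-\lambda_2K(Z)+\lambda_0K(\rho S+Z), \tag{8}$$
where
$$\lambda_0=(1-\varepsilon)\mu/\rho,\qquad\lambda_1=(1-\varepsilon)^2+\lambda_0\rho^2,\qquad\lambda_2=\mu^2+\lambda_0.$$
The same identity holds for $K_{\rm G}$, and $\lambda_0,\lambda_2\asymp\nu$. We compare the three errors on the right of (8) with their values in the test system. Put $\Phi=(N-K(Z))/N^2$, and define $\Phi_{\rm G}$ likewise.

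*The test system.* Let $\Sigma_a=\operatorname{Var}Y_a=Q+\varepsilon^2P+2\varepsilon gQ'+w$ and $\Gamma=\operatorname{Var}(W+Z|W+Z_a)$. We claim that
$$K_{\rm G}(Y_a)\ge e^{2R}\,\frac{\Sigma_a\Gamma}{\Sigma}\cdot\frac{w+\nu}{\varepsilon^2b+w+\nu}, \tag{9}$$
$$1+\tau\Phi_{\rm G}\ge e^{2R}\Bigl(1+\frac\tau\Sigma\Bigr)\frac{N_1+\tau}{b+N_1+\tau}, \tag{10}$$
$$K_{\rm G}(\rho S+Z)\ge(\rho-1)^2d. \tag{11}$$
These hold with equality at the chosen $b$. They remain valid when $b$ varies, and $g,\alpha$ with it, while $R,\varepsilon,\tau,\rho$ and the auxiliary noises stay fixed.

For (9), substitute $I(V;U,Y)\ge I(V;Y_a)-I(V;Y_a|U,Y)$ into (6), and use $N_1\operatorname{Var}(W+Z_a|W+Z)=(w+\nu)\Gamma$. Equality holds if $V\to Y_a\to(U,Y)$ is a Markov chain. To check this at the chosen $b$, write $Y_a=(1+\varepsilon g)V+\zeta$ with $\zeta=W+\varepsilon\tilde X+Z_a$. Then
$$\operatorname{Var}\zeta=t,\qquad \operatorname{Cov}(\tilde X,\zeta)=\alpha\varepsilon v,\qquad\operatorname{Cov}(\tilde X+W+Z,\zeta)=\varepsilon v .$$
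By the choice of $t$, the variables $U-\alpha GY_a/(1+\varepsilon g)$ and $Y-GY_a/(1+\varepsilon g)$ are independent of $(V,\zeta)$, as required.

For (10), note that $\Phi_{\rm G}=1/\operatorname{Var}(Y|U)$, so
$$2I(U;Y)-2I(U;T)=\log\frac{1+\tau\Phi_{\rm G}}{1+\tau/\Sigma}.$$
Combine this with (6) and $I(U;T)-I(U;V)\le I(U;T|V)$. The latter is an equality when $\alpha$ is Costa's coefficient for $T$ [2].

For (11), condition further on $V$. By the choice of $\rho$, the estimate $\mathsf E[\rho S+Z|V,U,Y]$ does not depend on $V$ at the chosen $b$, which gives equality.

*Parameters of a code.* For an arbitrary code, set
$$V=\mathsf E[X|J]/g,\qquad W=S-V,\qquad\tilde X=X-gV .$$
Given $J$, the vector $\tilde X$ has mean zero and is independent of $S$. With $Z'$ an independent Gaussian noise of variance $N_1+\tau$, define
$$\Delta=\|W\|^2-\nu,\quad\gamma=P-\|X\|^2,\quad\beta=\|\tilde X\|^2-b,\quad\omega^2=\mathcal W^2(\tilde X+Z'|J;v).$$
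Only $\beta$ can be negative, and none of the four is assumed small.

Let $\xi=(\gamma+\beta)/g+g\Delta$. From $g^2\|V\|^2=g^2Q'-\gamma-\beta$ we get $2\langle S,X\rangle=2gQ'-\xi$. Hence
$$\|Y\|^2=\Sigma-\gamma-\xi,\qquad\|Y_a\|^2=\Sigma_a-\varepsilon^2\gamma-\varepsilon\xi. \tag{12}$$
By Fano's inequality, $I(M;Y)\ge R-o(1)$. Here and below, $o(1)$ refers to $n\to\infty$.

**Lemma 3.** Every code satisfies $\mathcal D(Y_a;\Sigma_a)\le C\varepsilon(\omega^2+\Delta)$.

*Lower bound on $K(Y_a)$.* The chain rule and the independence of $M$ and $J$ give
$$\begin{aligned}h(Y_a|M,Y)&=h(Y_a|M)+h(Y|Y_a,M)-h(Y|M)\\&\ge h(Y_a)-I(M;Y_a|J)+h(Y|Y_a,M,J)-h(Y)+R-o(1).\end{aligned}$$
The four terms satisfy
$$\begin{aligned}
2h(Y_a)&\overset{(a)}\ge\log(2\pi e\Sigma_a)-\frac{\varepsilon^2\gamma+\varepsilon\xi}{\Sigma_a}-C\varepsilon(\omega^2+\Delta),\\
2I(M;Y_a|J)&\overset{(b)}\le\log\frac t{w+\nu}+\frac{\varepsilon^2\beta}t+C\varepsilon\Delta,\\
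2h(Y|Y_a,M,J)&\overset{(c)}\ge\log(2\pi e\Gamma)-C\varepsilon\Delta,\\
2h(Y)&\overset{(d)}\le\log(2\pi e\Sigma)-\frac{\gamma+\xi}\Sigma .
\end{aligned}$$
Here (a) follows from (1), (12) and Lemma 3, and (d) from (1) and (12). Step (b) is Lemma 2 with $A=\varepsilon\tilde X$, $a=\varepsilon^2b$ and $\sigma^2=w$, since $\sqrt\nu\,w^{-3/2}\asymp\varepsilon$.

For (c), write $Z=\theta Z_a+Z''$ with $Z''$ independent of $Z_a$. Then $|\theta|\le C$ and $\operatorname{Var}Z''\asymp1$. The entropy in (c) equals $h((1-\theta)W+Z''|J,W+Z_a)$. By the conditional EPI and (3), its entropy power is at least
$$\operatorname{Var}Z''+\frac{(1-\theta)^2\nu w}{w+\nu+\Delta}. \tag{13}$$
This equals $\Gamma$ at $\Delta=0$. Its logarithm is convex in $\Delta$, with initial slope at least $-C\nu/w$. This proves (c).

Since $2\pi eK(Y_a)\ge e^{2h(Y_a|M,Y)}$, equality in (9) now yields
$$\log\frac{K(Y_a)}{K_{\rm G}(Y_a)}\ge L_1-C\varepsilon(\omega^2+\Delta)-o(1), \tag{14}$$
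$$L_1=\frac{\gamma+\xi}\Sigma-\frac{\varepsilon^2\gamma+\varepsilon\xi}{\Sigma_a}-\frac{\varepsilon^2\beta}t .$$

*Upper bound on $K(Z)$.* Because $\mathsf E[Z|M,Y]=-N\nabla\log p(Y|M)$, the quantity $\Phi$ is the normalized Fisher information of $Y$ given $M$. Concavity of entropy power [18], de Bruijn's identity and Jensen's inequality give
$$2h(T|M)-2h(Y|M)\le\log(1+\tau\Phi).$$
The EPI gives $2h(T)-2h(Y)\ge\log(1+\tau/\|Y\|^2)$. Since $I(M;T)\le I(M;T|J)$, we obtain
$$2R-o(1)\le2I(M;T|J)+\log(1+\tau\Phi)-\log(1+\tau/\|Y\|^2).$$
Apply Lemma 2 with $A=\tilde X$, $a=b$ and $\sigma^2=N+\tau$. Bound the convex function $y\mapsto\log(1+\tau/y)$ by its tangent at $\Sigma$. Equality in (10) yields
$$\log\frac{1+\tau\Phi}{1+\tau\Phi_{\rm G}}\ge L_2+\frac{\omega^2}{2v}-C\varepsilon\Delta-o(1), \tag{15}$$
$$L_2=\frac{\tau(\gamma+\xi)}{\Sigma(\Sigma+\tau)}-\frac\beta v .$$

*Lower bound on $K(\rho S+Z)$.* Conditioning further on $J$ and using (3),
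$$K(\rho S+Z)\ge(\rho-1)^2\,\mathrm{mmse}(W|J,W+Z)\ge K_{\rm G}(\rho S+Z)-C\nu\Delta. \tag{16}$$

*Combining the bounds.* Exponentiate (14) and (15), use $e^y\ge1+y$, and substitute the results and (16) into (8). With $K_a=K_{\rm G}(Y_a)$ and $\Lambda=\lambda_2N^2(1+\tau\Phi_{\rm G})/\tau$, this gives
$$\lambda_1\bigl(K(S)-D_{\rm G}\bigr)\ge K_aL_1+\Lambda L_2+\frac{\Lambda\omega^2}{2v}-C\varepsilon(\omega^2+\Delta)-o(1).$$
Here $K_a\asymp1$ by equality in (9), and $\Lambda\asymp1$ because $\lambda_2\asymp\nu\asymp\tau$.

The term $K_aL_1+\Lambda L_2$ is a linear form $c_\gamma\gamma+c_\Delta\Delta+c_\beta\beta$. Since $g\asymp1$ and $\varepsilon$ is small, we have $c_\gamma,c_\Delta\ge c$.

To find $c_\beta$, vary $b$ in the test system. Inequalities (9)–(11) are tight at an interior point, so the two sides of each have equal derivatives there. We have $\partial_b\Sigma=-1/g$ and $\partial_b\Sigma_a=-\varepsilon/g$. Hence $\partial_b\log K_{\rm G}(Y_a)$ and $\partial_b\log(1+\tau\Phi_{\rm G})$ are exactly the coefficients of $\beta$ in $L_1$ and $L_2$, while $\partial_bK_{\rm G}(\rho S+Z)=0$. Differentiating (8) gives
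$$c_\beta=\lambda_1\,\partial_bK_{\rm G}(S)=2\lambda_1\psi(b)\psi'(b)=0 .$$
Consequently,
$$\lambda_1\bigl(K(S)-D_{\rm G}\bigr)\ge c\gamma+(c-C\nu^{1/5})(\Delta+\omega^2)-o(1). \tag{17}$$
Choosing $R_0$ so large that $C\nu^{1/5}\le c/2$ proves the converse for all $R\in(0,\bar R]$.

Finally, time sharing gives $D_{\rm G}(\lambda\bar R,R_h)\le(1-\lambda)D(0,R_h)+\lambda Q$. Letting $\lambda\downarrow0$ settles $R=0$. ∎

*Remark 1.* For $R>0$, inequality (17) also describes the optimal codes, which must have $\gamma,\Delta,\omega\to0$. In particular, the helper must attain the distortion–rate bound, and $\mathsf E[X|J]$ must be asymptotically a scaled copy of its reproduction.

*Remark 2.* An observation of $S$ in Gaussian noise of variance $Q/(e^{2R_h}-1)$ is an admissible $J$ in the converse. In the range of Theorem 3, it is therefore the best way to give the sender $R_h$ nats per symbol about the state.

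When there is no message, an explicit condition is available.

**Theorem 4.** Let $g=\sqrt{P/Q'}$, $G=1+g$, $\Sigma=P+Q+N+2gQ'$ and $s=(N-g\nu)/\Sigma$. Suppose $s>0$. For $\lambda\in(0,1)$, put
$$\kappa=\frac{\lambda(N-g\nu)}{GN},\qquad w=\frac{\kappa N-g\nu}G .$$
If some $\lambda$ satisfies $w>\kappa^2N$ and
$$\sqrt{(1-s+\lambda s)(1+\nu/w)}+\lambda\sqrt{1+\nu/N}\le(1-\lambda)\sqrt{(1-s)(1+s/g)}, \tag{18}$$
then
$$D(0,R_h)=\frac{QN+P\nu}{P+Q+N+2\sqrt{PQ'}}. \tag{19}$$

The proof is in Appendix D. The right side of (18) diverges as $P\to0$. So at every $R_h>0$, formula (19) holds for all sufficiently small $P$.

### B. Low description rates

**Theorem 5.** Under the hypotheses of Theorem 2, $D(R,R_h)=\nu N/A$ in each of the following cases:

1. $q=0$;
2. (7) holds with equality, and $p\ge q$ or $R=0$.

In particular, $D(0,R_h)$ is determined whenever $g(2+g)\nu\ge N$, where $g=\sqrt{P/Q'}$.

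*Proof.* Suppose that some $D<\nu N/A$ is achievable. For a code, let $q'=\|\mathsf E[S|J]\|^2$ and $p'=\|\mathsf E[X|J]\|^2$, and let $H=e^{2h(S+Z|J)}/(2\pi e)$.

As in (3), the distortion is at least $\mathrm{mmse}(S|J,S+Z)\ge\nu N/H$. Thus $H>A$ for large $n$. Since $H\le Q-q'+N$, we get $q'<q$, which settles the first case.

In the second case, Fano's inequality gives $R-o(1)\le h(Y|J)-h(S+Z|J)$. Hence
$$p'+q'\le P+Q+N-e^{2R}A+o(1)=p+q+o(1).$$
If $p\ge q$, this and $q'<q$ imply $p'q'\le pq+o(1)$. The same holds if $R=0$, because then $p'\le P=p$. Since $\langle S,X\rangle\le\sqrt{p'q'}$, equality in (7) gives $\|Y\|^2\le Ae^{2(R+R_h)}+o(1)$. The bound of [1],
$$R+\tfrac12\log(Q/D)\le\tfrac12\log(\|Y\|^2/N)+o(1),$$
now yields $D\ge\nu N/A$, a contradiction.

For the last claim, $g(2+g)\nu\ge N$ is (7) at $R=0$ and $q=Q'$. Then either (7) holds at $q=0$, or it holds with equality at some $q\in(0,Q']$. ∎

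## V. Numerical examples and concluding remarks

Let $P=Q=N=1$ and $R=0$. Theorem 5 applies for description rates up to $0.94$ bit. At $R_h=\frac12\log\frac32$ it gives distortion $1/3$. A Gaussian observation carrying the same information cannot go below $d=2/5$, so the threshold in Theorem 3 cannot be removed.

At $6$ bits, condition (18) holds with $\lambda=0.015$, its two sides being $0.941$ and $0.965$. The optimum is then $0.20006$. For $P=0.1$ and $Q=N=1$, three bits suffice: $\lambda=0.1$ gives $1.032<1.050$, and the optimum is $0.3672$.

The noisy observation model of [4] is thus pessimistic for coarse descriptions. It is exact for sufficiently fine ones, as long as the message rate stays away from capacity. For $R>0$ we have shown only that the threshold is finite. The proof needs a positive analog gain $g$, and so does not reach the capacity endpoint. That endpoint and the description rates between the two regimes are not settled here.

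## Appendix

### A. Proof of Lemma 1

For small $\nu$ we have $P-b_1\ge c$. Uniformly on $[b_1,P]$, we have $\psi=\psi_0+O(\nu)$, where $\psi_0=\sqrt{Q'(b_1+N_1)/\Sigma}\ge c$. Also $\psi_0'\ge c$, because $\partial_b\Sigma=-1/g$. Hence $\psi>0$, and any minimizer has $b-b_1=O(\nu)$ and $g\asymp1$.

In this neighborhood of $b_1$, the first term of $\psi$ has derivative $\asymp1$. With $y=\sqrt{1-b_1/b}<1$, the second term has derivative
$$-\frac{\nu\,(y+1/y)}{2\sqrt{N_1}\,(b+N_1)}+O(\nu).$$
This tends to $-\infty$ as $b\downarrow b_1$. So the minimizer is interior, and $\psi'(b)=0$ forces $y\asymp\nu$.

By (5), $x\asymp by\asymp b\nu$, and hence $\alpha\asymp b$. Therefore
$$\tau=b/\alpha-b-N_1=(b+N_1)x/\alpha\asymp\nu.\qquad∎$$

### B. Proof of Lemma 2

We reveal a noisy version of $W$ to the receiver, at a signal-to-noise ratio chosen to suit the description.

Let $B_s=\sqrt s\,W+Z_0$, with $Z_0$ standard Gaussian, and put
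$$u(s)=\mathrm{mmse}(W|J,B_s)-\frac\nu{1+s\nu}.$$
This function is continuous on $[0,\infty)$. Inequality (3) and linear estimation give
$$-s\nu\Delta\le u(s)\le\Delta .$$

Let $L=1/(\sigma\sqrt\nu)$, so that $L\nu\le1/4$. From now on, $s$ is the smallest minimizer of $u(s)+3\Delta s/L$ on $[0,2L]$. Comparison with the value at $0$ shows that $s\le L/2$. Put
$$\theta=1+s\nu,\qquad \ell=\frac{\theta^2}{\sigma^2-s\nu^2}\le\frac4{3\sigma^2}\le L .$$
By minimality, $\int_s^{s+\ell}u\ge\ell u(s)-3\Delta\ell^2/(2L)$. For every $y\ge\sigma^2$ we have $0\le\ell-\theta^2/y\le\ell$, and therefore
$$\frac{\theta^2u(s)}{2y}-\frac12\int_s^{s+\ell}u\ \le\ \frac{\ell s\nu\Delta}2+\frac{3\Delta\ell^2}{4L}\ \le\ \eta:=\frac{2\sqrt\nu}{\sigma^3}\Delta. \tag{20}$$

Realize the noise as $Z_\sigma=-\nu\sqrt s\,Z_0+Z_2$, where $Z_2$ is independent with variance $\sigma^2-s\nu^2$. Then $W+Z_\sigma=\theta W+Z_2-\nu\sqrt s\,B_s$. Set
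$$E=\theta\bigl(W-\mathsf E[W|J,B_s]\bigr)+Z_2 .$$
Direct calculation and the I-MMSE relation [19] give
$$\|E\|^2=\sigma^2+\nu+\theta^2u(s),\qquad h(E|J,B_s)=\tfrac12\log\bigl(2\pi e(\sigma^2+\nu)\bigr)+\tfrac12\int_s^{s+\ell}u .$$

Given $J$, the vector $A$ is independent of $(B_s,E)$. With $\delta=\mathcal D(A+E|J,B_s;v)$, relations (1) and (20) yield
$$\begin{aligned}I(A;A+W+Z_\sigma|J)&\le h(A+E|J,B_s)-h(E|J,B_s)\\&\le\frac12\log\frac v{\sigma^2+\nu}+\frac{\|A\|^2-a}{2v}+\eta-\delta .\end{aligned}$$
They also yield $\mathcal D(E|J,B_s;\sigma^2+\nu)\le\eta$.

Given $(J,B_s)$, compare the law of $A+Z'$ with that of $A+E$, and the latter with $\mathrm N(0,vI)$. Talagrand's inequality and the triangle inequality give
$$\mathcal W(A+Z'|J;v)\le\sqrt{2v\eta}+\sqrt{2v\delta}.$$
Hence $\delta\ge\mathcal W^2(A+Z'|J;v)/(4v)-\eta$, which completes the proof. ∎

### C. Proof of Lemma 3

Only the marginal law of $Y_a$ matters. We may therefore write $Z_a=\kappa Z_1+\varepsilon Z'+Z_3$ with independent Gaussian terms, where
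$$\operatorname{Var}Z_1=w_1=w/4,\qquad\kappa=1+\varepsilon g(1+\nu/w_1).$$
For small $\nu$, the remaining variance satisfies $\operatorname{Var}Z_3\ge w/2$. With $Y_1=S+Z_1$ and $F=W-(\nu/w_1)Z_1$,
$$Y_a=(1+\varepsilon g)Y_1+\varepsilon(\tilde X+Z'-gF)+Z_3. \tag{21}$$

Given $J$, the pair $(W,Z_1)$ has normalized relative entropy $\mathcal D(W|J;\nu)\le\Delta/(2\nu)$ from a pair of independent Gaussians with variances $\nu$ and $w_1$. For that Gaussian pair, $F$ is independent of $W+Z_1$ and has variance $f=\nu(1+\nu/w_1)\le2\nu$. The chain rule and (1) therefore give $\mathcal W^2(F|J,Y_1;f)\le2\Delta$.

Given $J$, the vector $\tilde X+Z'$ is independent of $(F,Y_1)$. Hence
$$\mathcal W^2(\tilde X+Z'-gF\,|\,J,Y_1;\,v+g^2f)\le2\omega^2+4g^2\Delta .$$

By convexity of relative entropy, adding $Z_3$ to two laws at Wasserstein distance $r$ leaves relative entropy at most $r^2/(2\operatorname{Var}Z_3)$. Given $(J,Y_1)$, the sum of the last two terms of (21) is thus within normalized relative entropy
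$$\varepsilon^2(2\omega^2+4g^2\Delta)/w\le C\varepsilon(\omega^2+\Delta)$$
of a fixed Gaussian law.

Since $Y_1$ is exactly Gaussian, data processing gives the same bound for $Y_a$. The variance of the reference law is $\Sigma_a$, because (21) also holds in the test system, where its terms are independent. ∎

### D. Proof of Theorem 4

Achievability is Theorem 1 with $b=0$. For the converse, put $V=X/g$, and define $W,\Delta,\gamma$ and $\xi=\gamma/g+g\Delta$ as before. For real $k$, let
$$\ell_k=\frac{Q+gQ'+kN}\Sigma,\qquad s_k=1-G\ell_k,\qquad\varphi_k=\mathsf E[S+kZ|Y]-\ell_kY .$$
These are affine in $k$, and $s_0=s$. Let $m_k=\operatorname{Var}(S+kZ|Y)$ in the test system with $b=0$. Expanding $\|S+kZ-\ell_kY\|^2$ and using orthogonality,
$$\mathrm{mmse}(S+kZ|Y)=m_k+\frac{\ell_ks_k}g\gamma+g\ell_k(1-\ell_k)\Delta-\|\varphi_k\|^2. \tag{22}$$
We bound $\|\varphi_k\|$ at two points and extrapolate to $k=0$.

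*The point $k_1=\kappa/\lambda$.* Here $s_{k_1}=0$. Let $E=(NW-\nu Z)/N_1$, so that
$$S+k_1Z-Y/G=\frac{gN_1}{GN}E.$$
We have $\|E\|^2=d+N^2\Delta/N_1^2$. By (3), $\mathrm{mmse}(E|Y)\ge d-\nu N\Delta/N_1^2$. Subtracting gives
$$\|\varphi_{k_1}\|^2\le(g/G)^2(1+\nu/N)\Delta .$$

*The point $\kappa$.* Here $s_\kappa=(1-\lambda)s$. Let $Y_1=S+\kappa Z+Z^\circ$, where $Z^\circ$ is independent Gaussian noise of variance $w-\kappa^2N$. Put $\theta=\kappa N/w=G+g\nu/w$. Using $h(Y_1|Y)\ge h(Y_1)+h(Y|Y_1,J)-h(Y)$ and the argument for (13),
$$\mathrm{mmse}(Y_1|Y)\ge\frac{Q+w}{\Sigma-\gamma-\xi}\Bigl(N-\theta^2w+\frac{(\theta-1)^2\nu w}{w+\nu+\Delta}\Bigr).$$

In the test system, $Y-GY_1$ is independent of $(V,Y_1)$. Hence $G(Q+w)=\ell_\kappa\Sigma$, and the right side at $\gamma=\Delta=0$ equals $m_\kappa+\operatorname{Var}Z^\circ=\ell_\kappa s_\kappa\Sigma/G$. The right side is log-convex in $(\gamma,\Delta)$, so it lies above its tangent plane:
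$$\mathrm{mmse}(S+\kappa Z|Y)\ge m_\kappa+\frac{\ell_\kappa s_\kappa}G(\gamma+\xi)-\frac{\ell_\kappa g^2\nu}{Gw}\Delta .$$
On comparing with (22), the terms in $\gamma$ cancel, leaving
$$\|\varphi_\kappa\|^2\le(g/G)^2(1-s_\kappa)(1+\nu/w)\Delta .$$

Finally, $(1-\lambda)\varphi_0=\varphi_\kappa-\lambda\varphi_{k_1}$. The triangle inequality and (18) give
$$\|\varphi_0\|^2\le(g/G)^2(1-s)(1+s/g)\Delta=g\ell_0(1-\ell_0)\Delta .$$
By (22), $\mathrm{mmse}(S|Y)\ge m_0$, and $m_0$ is the right side of (19). ∎
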